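# Hypercontractivity Ribbons: The Laguerre Case and a Threshold at Shape 1/2

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The Hermite and Laguerre families can be hard to tell apart in $\mathcal L^2$. A Gaussian variable observed in Gaussian noise has Hermite polynomials as its maximal correlation functions. A gamma variable observed through a Poisson count has Laguerre and Meixner polynomials. These are the Hermite and Laguerre cases of [Makur, 2016]. In both, the singular values of the conditional expectation operator are $1,\rho,\rho^2,\dots$, where $\rho$ is the maximal correlation [Diaconis et al., 2008]. In the Hermite case, $\rho$ also determines every $\mathcal L^p\to\mathcal L^r$ norm of the operator [Nelson, 1973]. It is natural to ask what replaces Nelson's theorem in the Laguerre case, and whether the answer depends on the shape of the gamma prior, which the singular values do not detect.

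Let the prior have shape $\alpha$ and rate $\beta$, and let $1<p<r<\infty$. We prove that for every real $\alpha\ge 1/2$, the operator $g\mapsto\mathbb E[g(Y)|X]$ is a contraction from $\mathcal L^p$ to $\mathcal L^r$ when

$$(1+\beta)^{1/p}\le 1+\frac{\beta}{r},$$

and is unbounded otherwise. For $\alpha<1/2$, we prove that this criterion fails at every $p$ and $\beta$. We also compute both strong data processing constants when $\alpha\ge1/2$. The criterion could previously be deduced for integer $\alpha$, from an inequality in quantum optics, and for $p=2$, from the Laguerre semigroup. Our main tool is a rearrangement inequality for the Poisson kernel, which holds if and only if $\alpha\ge1/2$.

Section II states the results and compares them with earlier work. Section III treats monotone functions, Sections IV and V prove the rearrangement inequality, and Section VI completes the proofs.

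## II. Hypercontractivity Ribbons

For jointly distributed $X$ and $Y$, write $Cf=\mathbb E[f(X)|Y]$ and $C^*g=\mathbb E[g(Y)|X]$. We denote the norm of $C^*:\mathcal L^p(\mathbb P_Y)\to\mathcal L^r(\mathbb P_X)$ by $\|C^*\|_{p\to r}$. It is at least $1$, because constants are preserved. Throughout, $\mathbb N=\{0,1,\dots\}$, logarithms are natural, and $p'=p/(p-1)$. The next two notions go back to [Ahlswede and Gács, 1976]; see also [Anantharam et al., 2013].

**Definition 1** (Hypercontractivity Ribbon). The ribbon of $(X,Y)$ is the set of pairs $1<p<r<\infty$ with $\|C^*\|_{p\to r}=1$.

**Definition 2** (Strong Data Processing Constant). Let $D$ denote relative entropy. Then

$$s^*(X;Y)\triangleq\sup\frac{D(Q_Y\|\mathbb P_Y)}{D(Q_X\|\mathbb P_X)},$$

where $Q_X$ ranges over laws with $0<D(Q_X\|\mathbb P_X)<\infty$, and $Q_Y$ is the output of $P_{Y|X}$ with input $Q_X$. The constant $s^*(Y;X)$ is defined in the same way using $P_{X|Y}$.

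In the Hermite case, the norm is $1$ if $\rho^2(r-1)\le p-1$ and infinite otherwise, and both constants equal $\rho^2$.

### A. The Laguerre Case

From now on, $X$ has density $\beta^\alpha x^{\alpha-1}e^{-\beta x}/\Gamma(\alpha)$ with $\alpha,\beta>0$, and $Y$ is Poisson with mean $X$. Here $\rho^2=1/(1+\beta)$. For $p>1$, define

$$r_\beta(p)\triangleq\frac{\beta}{(1+\beta)^{1/p}-1}.$$

Bernoulli's inequality gives $r_\beta(p)>p$.

**Theorem 1** (Laguerre Ribbon). *Let $1<p<r<\infty$.*

1) *If $\alpha\ge1/2$, then $\|C^*\|_{p\to r}=1$ for $r\le r_\beta(p)$, and $\|C^*\|_{p\to r}=\infty$ for $r>r_\beta(p)$.*
2) *If $\alpha<1/2$, then $\|C^*\|_{p\to r}$ is finite exactly when $r<r_\beta(p)$, and it tends to infinity as $r\uparrow r_\beta(p)$.*

Thus Nelson's alternative, that the norm is either $1$ or $\infty$, holds precisely when $\alpha\ge1/2$.

**Theorem 2** (Laguerre Data Processing Constants). *If $\alpha\ge1/2$, then*

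$$s^*(X;Y)=\frac{\log(1+\beta)}{\beta},\qquad s^*(Y;X)=\frac{\beta}{(1+\beta)\log(1+\beta)}.\tag{1}$$

*If $\alpha<1/2$, both constants are strictly larger than these values.*

The product of the two values in (1) is $\rho^2$, whereas the corresponding product in the Hermite case is $\rho^4$.

The closest earlier result is in [De Palma, 2018], which builds on [De Palma et al., 2018]. Theorems 5 and 6 there give a majorization inequality and the sharp norms for the Husimi function of a one-mode quantum state. For states that are diagonal in the Fock basis, these are the case $\alpha=1$ of Theorem 4 below and of the resulting norm bound. Ribbons tensorize, and shapes add under independent sums, so the first part of Theorem 1 follows for integer $\alpha$. Tensorization does not reach the other shapes.

A second source is the Laguerre semigroup, which at time $\log(1+\beta)$ equals $C^*C$. For $\alpha\ge1/2$, it is known that $C^*C$ is a contraction from $\mathcal L^q$ to $\mathcal L^r$ when $r-1=(1+\beta)(q-1)$. See [Korzeniowski and Stroock, 1985], [Bakry et al., 2014], and, for recent work, [Hormozi and Zhu, 2026]. The deterioration for small shapes is studied in [Miclo, 2003]. Since $\|C^*\|_{2\to r}^2=\|C^*C\|_{r'\to r}$, the semigroup gives the single point $p=2$ of our boundary curve.

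Conversely, Theorem 1 factors the semigroup inequality into two sharp steps. Given $q>1$, choose $p$ with $r_\beta(p')=q'$ and put $r=r_\beta(p)$. For $\alpha\ge 1/2$, both $C:\mathcal L^q\to\mathcal L^p$ and $C^*:\mathcal L^p\to\mathcal L^r$ are contractions. The identity $(1+\beta/q')(1+\beta/r)=1+\beta$ then reduces to $r-1=(1+\beta)(q-1)$.

## III. The Poisson Transform

We first remove $\beta$ from the problem. Put

$$\pi_k(x)=\frac{e^{-x}x^k}{k!},\qquad m(dx)=\frac{x^{\alpha-1}}{\Gamma(\alpha)}\,dx,\qquad w_k=\int\pi_k\,dm=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}.$$

Then $\mathbb P_X(dx)=\beta^\alpha e^{-\beta x}m(dx)$ and $P_Y(k)=\beta^\alpha(1+\beta)^{-\alpha-k}w_k$.

**Definition 3** (Poisson Transform). For a sequence $g$, let $Tg(x)\triangleq\sum_k g_k\pi_k(x)$. We regard $T$ as a map from $\ell^p(w)$ to $\mathcal L^r(m)$. Unlabelled norms of sequences and functions refer to $w$ and $m$.

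Fix $1<p<r<\infty$ and define

$$\varphi(t)=\bigl(1+(r-1)(1-t)\bigr)^{-1/(p-1)},\qquad 0\le t\le1.$$

This function is increasing and strictly convex, with $\varphi(0)>0$, $\varphi(1)=1$ and $\varphi'(1)=(r-1)/(p-1)>1$. Hence it has a unique fixed point $z\in(0,1)$, and its iterates converge monotonically to $z$ from every point of $[0,1)$. Write $z^\bullet$ for the sequence $(z^k)$. Since $Tz^\bullet(x)=e^{-(1-z)x}$, we have

$$M\triangleq\frac{\|Tz^\bullet\|_r}{\|z^\bullet\|_p}=\left(\frac{(1-z^p)^{1/p}}{(r(1-z))^{1/r}}\right)^{\alpha}.$$

The fixed point equation reads $z^{-p}-1=r(1/z-1)$. So if $r=r_\beta(p)$, then $z=(1+\beta)^{-1/p}$ and $1/z=1+\beta/r$. In that case, put $\hat g_k=z^kg_k$. Then $T\hat g(x/z)=e^{-\beta x/r}Tg(x)$, and a change of variables gives

$$\|g\|_{\mathcal L^p(\mathbb P_Y)}=\frac{\|\hat g\|_p}{\|z^\bullet\|_p},\qquad \|C^*g\|_{\mathcal L^r(\mathbb P_X)}=\frac{\|T\hat g\|_r}{\|Tz^\bullet\|_r}.$$

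Therefore

$$\|C^*\|_{p\to r}=\|T\|_{p\to r}/M\qquad\text{when } r=r_\beta(p).\tag{2}$$

The next result requires no restriction on the shape. Its proof uses the power method of [Boyd, 1974], an $\ell^p$ relative of the alternating algorithm of [Breiman and Friedman, 1985] for maximal correlation.

**Theorem 3** (Monotone Inputs). *Let $\alpha>0$ and $1<p<r<\infty$. Every nonnegative nonincreasing $g\in\ell^p(w)$ satisfies $\|Tg\|_r\le M\|g\|_p$.*

*Proof.* For $0\le z_-\le z_+<1$, let $K(z_-,z_+)$ consist of the nonzero nonnegative sequences with $z_-g_k\le g_{k+1}\le z_+g_k$ for all $k$. We may replace $g_k$ by $g_kz_+^k$ and let $z_+\uparrow1$, so it suffices to treat members of these classes.

Let $\gamma_y$ be the gamma density with shape $y$ and rate $1$. The adjoint of $T$ is $(T^*h)_k=\int h\gamma_{\alpha+k}\,dx$. For $g\in K(z_-,z_+)$, set

$$h=(Tg)^{r-1},\qquad G=T^*h,\qquad \tilde g=G^{1/(p-1)}.$$

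Since $(Tg)'=\sum_k(g_{k+1}-g_k)\pi_k$, we have

$$(r-1)(1-z_+)h\le-h'\le(r-1)(1-z_-)h.$$

Integration by parts, using $\gamma_{y+1}'=\gamma_y-\gamma_{y+1}$, gives $G_k-G_{k+1}=-\int h'\gamma_{\alpha+k+1}\,dx$. Thus $G_k/G_{k+1}$ lies between $1+(r-1)(1-z_+)$ and $1+(r-1)(1-z_-)$. This says that $\tilde g\in K(\varphi(z_-),\varphi(z_+))$.

All the norms below are finite by exponential decay. Hölder's inequality gives

$$\|Tg\|_r\|h\|_{r'}=\langle g,G\rangle_w\le\|g\|_p\|G\|_{p'},\qquad \|\tilde g\|_p\|G\|_{p'}=\langle T\tilde g,h\rangle_m\le\|T\tilde g\|_r\|h\|_{r'}.$$

Hence the step $g\mapsto\tilde g$ does not decrease $\|Tg\|_r/\|g\|_p$. Iterate this step, normalizing the zeroth entry to be $1$. The iterates converge pointwise to $z^\bullet$ and are dominated by $\max(z,z_+)^k$. By dominated convergence, their norm ratios tend to $M$. ■

## IV. Slopes of the Poisson Transform

To compare a general input with a monotone one, we need to know how steep $Tg$ can be at a given height. Nothing in this section depends on $\alpha$. Let $N_x$ be Poisson with mean $x>0$. For $0<\lambda<1$, write

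$$L=\log(1/\lambda),\qquad \bar\lambda=\min(\lambda,1-\lambda),\qquad \psi(\lambda)=\bar\lambda\sqrt{\log(1/\bar\lambda)}.$$

**Definition 4** (Slope Profile). Let

$$J(x,\lambda)\triangleq\min_{j\in\mathbb N}J_j(x,\lambda),\qquad J_j(x,\lambda)\triangleq\lambda(x-j)+\mathbb E(j-N_x)_+.$$

A *threshold sequence* is one of the form $(1,\dots,1,\kappa,0,0,\dots)$ with $0\le\kappa\le1$, where the initial string of ones may be empty.

**Lemma 1** (Slope Bounds). *Let $0\le g\le1$, $u=Tg$, and $u(x)=\lambda\in(0,1)$.*

1) *We have $-xu'(x)\le J(x,\lambda)$, with equality if $g$ is a threshold sequence.*
2) *We have $xu'(x)\le\sqrt{2x}\,\psi(\lambda)+\lambda L/3$.*
3) *If $0<a<b$ and $u(a)=u(b)=\lambda$, then $au'(a)-bu'(b)\le\lambda(b-a)$.*

*Proof.* Put $\delta=xu'(x)=\mathbb E[(N_x-x)g(N_x)]$. The first part is the Neyman–Pearson argument. For every $j$,

$$-\delta=\lambda(x-j)+\mathbb E[(j-N_x)g(N_x)]\le J_j(x,\lambda),$$

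and equality holds if $g$ is $1$ below $j$ and $0$ above $j$.

For the second part, apply Jensen's inequality with weights $g(N_x)/\lambda$. For $0<\tau<3$,

$$\frac{\tau\delta}{\lambda}\le L+\log\mathbb E e^{\tau(N_x-x)}\le L+\frac{x\tau^2}{2(1-\tau/3)}.$$

Choosing $1/\tau=1/3+\sqrt{x/(2L)}$ gives $\delta\le\lambda(\sqrt{2xL}+L/3)$. This suffices when $\lambda\le1/2$. When $\lambda>1/2$, use the weights $(1-g(N_x))/(1-\lambda)$ and the bound $\log\mathbb Ee^{\tau(x-N_x)}\le x\tau^2/2$. The same argument gives $\delta\le\sqrt{2x}\,\psi(\lambda)$.

Finally, $e^xu(x)$ is a power series with nonnegative coefficients, so its logarithm is convex in $\log x$. Thus $x+xu'(x)/u(x)$ is nondecreasing, which proves the third part. ■

The profile is linear in $x$ up to $L$. The next lemma shows that it then grows like $\sqrt x$, with constants that are uniform in $\lambda$. The explicit values of these constants are needed in Section V.

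**Lemma 2** (Growth of the Profile). *Fix $\lambda\in(0,1)$ and write $J(x)=J(x,\lambda)$.*

1) *$J$ is nondecreasing, $J(x)/x$ is nonincreasing, and $J(x)=\lambda x$ for $x\le L$.*
2) *If $x\ge L$, then $\sqrt{2x}\,\psi(\lambda)\le1.8\,J(x)$.*
3) *If $y\ge x\ge L$, then $J(y)\le1.8\sqrt{y/x}\,J(x)$.*

*Proof.* For $k\ge1$, define $x_k=x_k(\lambda)$ by $\mathbb P(N_{x_k}\le k-1)=\lambda$. Then $L=x_1<x_2<\cdots$ and $x_k\to\infty$. We have $J_{j+1}-J_j=\mathbb P(N_x\le j)-\lambda$. Therefore $J=J_0=\lambda x$ on $(0,x_1]$, and $J=J_k$ on $[x_k,x_{k+1}]$.

*Step 1: Between consecutive points $x_k$.* On $[x_k,x_{k+1}]$ we have

$$J'=\lambda-\mathbb P(N_x\le k-1)=\kappa\pi_k,\qquad J''=\pi_{k-1},$$

where $\kappa=\kappa(x)\in[0,1]$ equals $0$ at the left endpoint and $1$ at the right endpoint. The identities $\sum_{i<k}(x-i)\pi_i=x\pi_{k-1}=k\pi_k$ give

$$J=xJ''+(x-k)J'=x\bigl((1-\kappa)\pi_{k-1}+\kappa\pi_k\bigr).$$

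Hence $\omega=xJ'/J$ lies in $[0,1]$, which proves the first part. Moreover, $\omega$ runs from $0$ to $1$ on this interval and satisfies

$$x\omega'=\omega(1-\omega)+x(1-\omega)+k\omega\ge\omega(2-\omega).$$

The derivative of $\log(J/\sqrt x)$ with respect to $\log x$ is $\omega-1/2$. So $J/\sqrt x$ first decreases and then increases, and its logarithm increases by at most

$$\int_{1/2}^1\frac{\omega-1/2}{\omega(2-\omega)}\,d\omega=\frac14\log\frac{27}{16}<\log\frac87.$$

Put $H_k=J(x_k)/\sqrt{x_k}=x_k^{k-1/2}e^{-x_k}/\Gamma(k)$. We have shown that

$$\tfrac78H_{k+1}\le J(x)/\sqrt x\le\max(H_k,H_{k+1}),\qquad x_k\le x\le x_{k+1}.\tag{3}$$

*Step 2: Comparing the values $H_k$.* We now vary $\lambda$ and use a maximum principle, in the spirit of the contraction theorem of [Caffarelli, 2000]. Each $H_k$ tends to $0$ as $\lambda$ tends to $0$ or $1$. Write $c_k=(k-1/2)/x_k$. From $dx_k/d\lambda=-\sqrt{x_k}/H_k$, we obtain

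$$H_k'=\sqrt{x_k}\,(1-c_k),\qquad H_k''=-\frac{1+c_k}{2H_k}.\tag{4}$$

We claim that

$$H_l\le\sqrt2\,H_k\qquad(l>k\ge1).\tag{5}$$

Otherwise, $H_l-\sqrt2H_k$ has a positive interior maximum. At that point, the second derivative condition and (4) give $1+c_l>2(1+c_k)$. Consequently,

$$-H_l'=\sqrt{x_l}\,(c_l-1)>2\sqrt{x_k}\,c_k>-\sqrt2H_k',$$

which contradicts the first derivative condition.

We next claim that

$$H_k\ge0.9\,\psi\qquad(k\ge2).\tag{6}$$

At $\lambda=1/2$, the point $x_k$ is the median of $\gamma_k$, which lies in $(k-1/3,k)$ [Chen and Rubin, 1986]. The function $x^{k-1/2}e^{-x}$ decreases on that interval. Stirling's bound therefore gives

$$H_k(1/2)\ge\frac{k^{k-1/2}e^{-k}}{\Gamma(k)}\ge\frac{e^{-1/24}}{\sqrt{2\pi}}>0.38>0.9\,\psi(1/2).$$

If (6) fails, then $H_k-0.9\psi$ has a negative interior minimum at some $\lambda\ne1/2$. Note that $\psi(\lambda)=H_1(\bar\lambda)$, and put $c=c_1(\bar\lambda)=1/(2\log(1/\bar\lambda))<1$. The second derivative condition and (4) give $1+c_k<0.81(1+c)$. Thus $c_k<c<1$ and $H_k'>0$. If $\lambda>1/2$, then $\psi'<0$. If $\lambda<1/2$, then $H_k'>\sqrt{x_1}(1-c)=\psi'>0$. Either case contradicts $H_k'=0.9\psi'$.

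*Step 3: Conclusion.* Let $x\in[x_k,x_{k+1}]$. By (3) and (6), $J(x)\ge0.7875\sqrt x\,\psi$. Since $\sqrt2/0.7875<1.8$, this proves the second part. For $y\ge x$, Step 1 and (5) give

$$\frac{J(y)}{\sqrt y}\le\max\Bigl(\frac{J(x)}{\sqrt x},\ \sup_{l\ge k+1}H_l\Bigr)\le\frac{8\sqrt2}{7}\,\frac{J(x)}{\sqrt x}.$$

Since $8\sqrt2/7<1.8$, this proves the third part. ■

## V. Rearrangement

Unless $\alpha=1$, the weights $w_k$ are unequal, and permuting a sequence changes its norm. We therefore rearrange on the half-line and then average.

**Definition 5** (Averaged Rearrangement). Let $g\ge0$ have finite support. Let $g^\downarrow$ be the nonincreasing function on $(0,\infty)$ whose distribution under Lebesgue measure is that of $g$ under $w$. With $W_k=w_0+\dots+w_k$ and $W_{-1}=0$, define

$$g^\sharp_k\triangleq\frac1{w_k}\int_{W_{k-1}}^{W_k}g^\downarrow(t)\,dt.$$

The sequence $g^\sharp$ is nonincreasing and has the same $w$-sum as $g$. Jensen's inequality gives $\|g^\sharp\|_p\le\|g\|_p$. If $S$ is finite, then $(\mathbf 1_S)^\sharp$ is a threshold sequence. In general,

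$$g^\sharp=\int_0^\infty(\mathbf 1_{\{g>t\}})^\sharp\,dt.\tag{7}$$

**Theorem 4** (Poisson Rearrangement). *Let $\alpha\ge1/2$. For every finitely supported $g\ge0$ and every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*

$$\int\Phi(Tg)\,dm\le\int\Phi(Tg^\sharp)\,dm.$$

We will see in Section VI that this statement is false for every $\alpha<1/2$. Its proof rests on a differential inequality for level sets. This strategy, and the use of log-convexity in Case 1 below, follow [Nicola and Tilli, 2022] and [Kulikov, 2022], where the extremizer is a single coherent state. Here we must compare with every threshold sequence, and this is the purpose of the profile $J$.

**Lemma 3** (Level Sets). *Let $\alpha\ge1/2$, and let $u=T\mathbf 1_S$ for a finite nonempty $S\subset\mathbb N$. Suppose $\lambda\in(0,\max u)$ is not a critical value of $u$. Define $\xi$ by $m((0,\xi))=m(\{u>\lambda\})$. Then*

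$$\sum_{x:\,u(x)=\lambda}\frac{x^\alpha}{x|u'(x)|}\ge\frac{\xi^\alpha}{J(\xi,\lambda)}.\tag{8}$$

*Proof.* The function $u$ is $e^{-x}$ times a polynomial. Hence $\{x>0:u(x)>\lambda\}$ is a finite union of bounded intervals. Let $(a,b)$ be the rightmost one, so that

$$b^\alpha-a^\alpha\le\xi^\alpha\le b^\alpha.$$

Put $D_b=-bu'(b)$. By Lemma 1, $0<D_b\le J(b)$. If $a=0$, then $\xi=b$ and (8) follows. If $\alpha\ge1$, then $x^\alpha/J(x)$ is nondecreasing by Lemma 2, and the term at $b$ again suffices.

We may thus assume that $a>0$ and $\theta\triangleq1/\alpha-1\in(0,1]$. Since $u(0)\in\{0,1\}$ and $\lambda$ is not a critical value, $D_a=au'(a)$ is positive. We keep only the terms at $a$ and $b$ in (8).

*Case 1: $\xi\le L$.* Put $t=(a/b)^\alpha$. Then $b-a=b(1-t^{1+\theta})\le b(1-t^2)$. By Lemma 1, $D_a+D_b\le\lambda(b-a)$. Hence

$$\frac{a^\alpha}{D_a}+\frac{b^\alpha}{D_b}\ge\frac{a^\alpha+b^\alpha}{\lambda(b-a)}\ge\frac{b^{\alpha-1}}{\lambda(1-t)}\ge\frac{(b^\alpha-a^\alpha)^{-\theta}}{\lambda}\ge\frac{\xi^{\alpha-1}}{\lambda}.$$

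This proves (8), because $J(\xi)=\lambda\xi$.

*Case 2: $\xi>L$.* Now $J(\xi)\ge\lambda L$. Lemmas 1 and 2 give

$$D_a\le\Bigl(1.8\sqrt{a/\xi}+\tfrac13\Bigr)J(\xi),\qquad D_b\le\min\Bigl(b/\xi,\ 1.8\sqrt{b/\xi}\Bigr)J(\xi).$$

Put $t=(a/\xi)^\alpha$, so that $1\le(b/\xi)^\alpha\le1+t$. Then

$$(b/\xi)^{\alpha-1}\ge(1+t)^{-\theta}\ge\frac1{1+\theta t},\qquad (b/\xi)^{\alpha-1/2}\ge1.$$

After dividing (8) by its right side, it suffices to prove

$$\frac{t}{1.8\,t^{(1+\theta)/2}+1/3}+\max\Bigl(\frac1{1+\theta t},\ \frac59\Bigr)\ge1.\tag{9}$$

If $t\ge1$, the first term is at least $15/32>4/9$, and (9) holds.

Suppose $t<1$, and put $\sigma=\theta t\in(0,1)$. The weighted arithmetic–geometric mean inequality gives $t^{(1+\theta)/2}\le t+(1-\theta)(1-t)/2$. Therefore

$$\theta\Bigl(1.8\,t^{(1+\theta)/2}+\tfrac13\Bigr)\le1.8\sigma+0.9(1-\theta)(\theta-\sigma)+\tfrac13\le d(\sigma),$$

where $d(\sigma)=1.8\sigma+0.225(1-\sigma)^2+1/3$. So the first term in (9) is at least $\sigma/d(\sigma)$.

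The function $d$ is convex, with $d(0)<1$, $d(0.8)<1.8$ and $d(1)<2.25$. Consequently $d(\sigma)\le1+\sigma$ on $[0,0.8]$, and $d(\sigma)\le2.25\sigma$ on $[0.8,1]$. The first term in (9) is thus at least $\sigma/(1+\sigma)$ in the first range, and at least $4/9$ in the second. This proves (9). ■

*Proof of Theorem 4.* First let $g=\mathbf 1_S$ with $S$ nonempty, and write $u=Tg$ and $v=Tg^\sharp$. The function $\xi(\lambda)$ of Lemma 3 is a continuous decreasing bijection from $(0,\max u)$ onto $(0,\infty)$. Its inverse $U$ is the nonincreasing rearrangement of $u$ with respect to $m$.

The function $u$ has finitely many critical values. Away from them, differentiating the definition of $\xi$ shows that $-\xi^{\alpha-1}\xi'$ equals the left side of (8). So $U$ is continuous and piecewise $C^1$. Lemmas 3 and 1 give, apart from finitely many $x$,

$$-xU'(x)\le J(x,U(x)),\qquad -xv'(x)=J(x,v(x)).$$

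On a compact subset of $(0,\infty)\times(0,1)$, the profile $J$ is a minimum of finitely many $J_j$, so it is Lipschitz in $\lambda$. Grönwall's inequality now shows that $U(x_0)\ge v(x_0)$ implies $U\ge v$ on $[x_0,\infty)$. Also $\int U\,dm=\sum_{k\in S}w_k=\int v\,dm$. It follows that $\int_0^yU\,dm\le\int_0^yv\,dm$ for every $y$. Hence, for every measurable $A$ with $m(A)=m((0,y))$,

$$\int_ATg\,dm\le\int_0^yTg^\sharp\,dm.\tag{10}$$

By (7), inequality (10) extends to every finitely supported $g\ge0$. Taking $A=\{Tg>\lambda\}$ for $\lambda>0$ gives

$$\int(Tg-\lambda)_+\,dm\le\int(Tg^\sharp-\lambda)_+\,dm.$$

For $\lambda=0$, the two sides are equal. Every admissible $\Phi$ is a nonnegative mixture of the functions $(\,\cdot-\lambda)_+$ with $\lambda\ge0$, which completes the proof. ■

## VI. The Laguerre Ribbon

We can now decide when geometric sequences maximize the Poisson transform.

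**Theorem 5** (Norm of the Poisson Transform). *Let $1<p<r<\infty$. If $\alpha\ge1/2$, then $\|T\|_{p\to r}=M$, and $z^\bullet$ attains the norm. If $0<\alpha<1/2$, then $\|T\|_{p\to r}=\infty$.*

*Proof.* Let $\alpha\ge1/2$. For finitely supported $g\ge0$, Theorems 4 and 3 give

$$\|Tg\|_r\le\|Tg^\sharp\|_r\le M\|g^\sharp\|_p\le M\|g\|_p.$$

Monotone convergence and $|Tg|\le T|g|$ extend this to all $g\in\ell^p(w)$.

Now let $\alpha<1/2$. Take $g$ to be the indicator of the integers in $I_n=[n,n+\sqrt n]$. Both $\|g\|_p^p$ and $m(I_n)$ have order $n^{\alpha-1/2}$. By Stirling's formula, $\pi_k(x)\ge c/\sqrt n$ for $k,x\in I_n$, with an absolute constant $c>0$. So $Tg$ is bounded below on $I_n$, uniformly in $n$. The ratio $\|Tg\|_r/\|g\|_p$ is therefore at least a constant times $n^{(1/2-\alpha)(1/p-1/r)}$, which tends to infinity. ■

Since Theorem 3 holds for every shape, the conclusion of Theorem 4 must fail whenever $\alpha<1/2$.

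*Proof of Theorem 1.* Put $A_k=\|\pi_k\|_{\mathcal L^r(\mathbb P_X)}/P_Y(k)^{1/p}$. Testing on indicators of points, and using the triangle inequality, we get

$$\sup_kA_k\le\|C^*\|_{p\to r}\le\sum_kA_k.$$

Moreover,

$$\|\pi_k\|_{\mathcal L^r(\mathbb P_X)}^r=\frac{\beta^\alpha\,\Gamma(rk+\alpha)}{\Gamma(\alpha)\,(k!)^r\,(r+\beta)^{rk+\alpha}}.$$

Stirling's formula yields $A_k^{1/k}\to(1+\beta)^{1/p}/(1+\beta/r)$. For every $\alpha$, the norm is thus finite when $r<r_\beta(p)$ and infinite when $r>r_\beta(p)$.

At $r=r_\beta(p)$, identity (2) and Theorem 5 show that the norm is $1$ if $\alpha\ge1/2$ and infinite if $\alpha<1/2$. The norm is nondecreasing in $r$, which finishes the first part. It is also lower semicontinuous in $r$, being a supremum of continuous functions indexed by finitely supported $g$. This finishes the second part. ■

*Proof of Theorem 2.* Let $\alpha\ge1/2$ and $r=r_\beta(p)$. For bounded measurable $f$ and $g$, Theorem 1 and Hölder's inequality give

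$$\mathbb E\,e^{g(Y)/p+f(X)/r'}\le\bigl(\mathbb Ee^{g(Y)}\bigr)^{1/p}\bigl(\mathbb Ee^{f(X)}\bigr)^{1/r'}.$$

The variational formula for relative entropy turns this into the standard entropic form of hypercontractivity [Nair, 2014]. For every joint law $Q$,

$$\tfrac1pD(Q_Y\|\mathbb P_Y)+\tfrac1{r'}D(Q_X\|\mathbb P_X)\le D(Q\|\mathbb P_{X,Y}).$$

Choosing $Q=Q_XP_{Y|X}$ gives $s^*(X;Y)\le p/r$. Choosing $Q=Q_YP_{X|Y}$ gives $s^*(Y;X)\le(1-1/p)/(1-1/r)$. Letting $p\to\infty$ in the first bound and $p\downarrow1$ in the second proves the upper bounds in (1).

For the lower bounds, let $\alpha>0$ be arbitrary. Write $\mathsf h$ for differential or Shannon entropy, as appropriate. Since $\log w_k=(\alpha-1)\log(k+1)+O(1)$,

$$\begin{aligned}
D(Q_X\|\mathbb P_X)&=\beta\,\mathbb E_QX-\mathsf h(Q_X)+(1-\alpha)\,\mathbb E_Q\log X+O(1),\\
D(Q_Y\|\mathbb P_Y)&=\log(1+\beta)\,\mathbb E_QY-\mathsf h(Q_Y)+(1-\alpha)\,\mathbb E_Q\log(Y+1)+O(1).
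\end{aligned}$$

In the forward direction, take the input uniform on $I_n$. In the reverse direction, take it uniform on $I_n\cap\mathbb N$. Let $\mu_n\sim n$ be the input mean. The posterior law of $X$ is gamma with shape $\alpha+Y$ and rate $1+\beta$. So the output mean is $\mu_n$ in the forward direction and $(\mu_n+\alpha)/(1+\beta)$ in the reverse direction.

The input entropy is $\frac12\log n+O(1)$. The output has variance $O(n)$, so its entropy is at most $\frac12\log n+O(1)$. All the logarithmic moments above equal $\log n+O(1)$. For the outputs, this follows from Jensen's inequality in both directions, using

$$\mathbb E\Bigl[\frac1{Y+1}\Bigm|X\Bigr]\le\frac1X,\qquad \mathbb E\Bigl[\frac1X\Bigm|Y\Bigr]=\frac{1+\beta}{\alpha+Y-1}\quad(Y\ge1).$$

Let $\eta<1$ be the relevant value in (1). The terms containing $\mu_n$ cancel, and in either direction we obtain

$$D_{\mathrm{out}}-\eta D_{\mathrm{in}}\ge(1-\eta)\bigl(\tfrac12-\alpha\bigr)\log n-O(1).$$

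Since $D_{\mathrm{in}}$ has order $n$, the constant is at least $\eta$ for every $\alpha$. If $\alpha<1/2$, the right side is eventually positive, so the constant exceeds $\eta$. ■

### A. Several Observations

Theorem 1 also gives the exact exponents in a generalized Hölder inequality for any number of counts with a common gamma intensity. The joint law of such counts is negative multinomial.

**Corollary 1** (Negative Multinomial Inequality). *Let $\alpha\ge1/2$. Given $X$, let $Y_1,\dots,Y_n$ be independent Poisson variables with means $t_1X,\dots,t_nX$, where $t_i>0$. Let $1<p_i<\infty$. Then*

$$\mathbb E\prod_{i=1}^ng_i(Y_i)\le\prod_{i=1}^n\bigl(\mathbb E\,g_i(Y_i)^{p_i}\bigr)^{1/p_i}$$

*holds for all nonnegative $g_1,\dots,g_n$ if and only if*

$$\sum_{i=1}^nt_i\bigl((1+\beta/t_i)^{1/p_i}-1\bigr)\le\beta.$$

*Proof.* The variable $t_iX$ is gamma with rate $\beta/t_i$. Put $r_i=r_{\beta/t_i}(p_i)$. The stated condition is $\sum_i1/r_i\le1$. Conditioning on $X$, and applying Hölder's inequality and Theorem 1, proves sufficiency.

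If the condition fails, choose $1<z_i<(1+\beta/t_i)^{1/p_i}$ with $\sum_it_i(z_i-1)>\beta$, and take $g_i(k)=z_i^k$. The right side is finite, while the left side is $\mathbb E\exp\bigl(X\sum_it_i(z_i-1)\bigr)=\infty$. ■

## VII. Conclusion

We asked what the Laguerre case looks like outside $\mathcal L^2$. For $\alpha\ge1/2$, its ribbon is bounded by the curve $(1+\beta)^{1/p}=1+\beta/r$, and its strong data processing constants are given by (1). These answers do not depend on the shape. In particular, they remain different from the Hermite answers as $\alpha\to\infty$, even though the standardized pair converges to a Gaussian pair with the same maximal correlation.

For $\alpha<1/2$, the same curve still marks the limit of boundedness, but contractivity is lost before it is reached. We have not determined the exact ribbon in that range. The threshold enters through rearrangement: monotone inputs to the Poisson transform obey the geometric bound for every shape, and all inputs obey it exactly when $\alpha\ge1/2$.
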